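# Non-asymptotic Closed-Loop System Identification without External Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data from a plant under feedback are often recorded with little or no probing signal. Classical theory asks only that the Fisher information be nonsingular, but its guarantees are asymptotic. Finite-sample methods that fit a long autoregression and then reduce it need much more, since the autoregression itself must be identifiable. This work shows that Fisher information is enough. We give a polynomial-time algorithm for a multivariable, possibly unstable plant under an arbitrary causal controller. From $T$ samples it returns a model of the true order whose error is the Cramér–Rao term plus a remainder of order $1/T$, up to logarithms. The required sample size is polynomial in the order, the inverse Fisher information, and the usual system constants. The main step recovers the frequency response from approximate symmetries of the data, which are found by linear least squares. For one output, a semidefinite program succeeds as soon as the total information is polylogarithmic in $T$.

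## I. Introduction

A model is frequently estimated while a controller is already running. The plant may be unstable, or production cannot be interrupted, and for the same reasons a probing signal is unwelcome. Two questions then arise: 1) how much operating data determines the plant, and 2) whether the plant can be computed from that much data.

The classical answer to the first question is asymptotic. If the Fisher information of the order-$n$ model is nonsingular, the plant is locally identifiable, and the Cramér–Rao bound describes the best accuracy [1]. A controller of high enough order can supply this information with no external signal at all [2], [3], [4]. The likelihood is not convex, however, and Fisher information describes it only near the true plant.

Non-asymptotic theory provides efficient algorithms under stronger assumptions. The results in [5], [6], [7], [8] use independent random inputs. Lee and Lamperski [9] treat closed-loop data with the REDAR algorithm, which fits a vector autoregressive model with exogenous inputs (VARX) and applies balanced reduction. They add noise of full rank to the control. Later closed-loop results assume that the long regressor is persistently exciting [10], or use an injected signal as an instrument [11].

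These assumptions are essential to the methods. Without excitation, the input is a function of the outputs, and very different plants can make exactly the same predictions. Guarantees on prediction, such as [12], then do not determine the plant. Only the constraint on the order singles it out, and that constraint is the source of non-convexity.

One can impose the order by regressing on the coefficients of a polynomial model and then refining the result. This is done in [13], [14] and in weighted null-space fitting [15], [16]. Those analyses are asymptotic. The unweighted coefficient regression can be exponentially ill conditioned in $n$ even when the Fisher information is well conditioned (Section V).

Our contribution is an algorithm whose running time and sample size are polynomial, and whose only excitation requirement is a lower bound on the Fisher information at the true plant. It needs no initial guess, no observability indices, and no knowledge of the controller. To our knowledge, no earlier result has these properties.

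The pattern of a long autoregression, a consistent estimate, and a Gauss–Newton correction is taken from [13], and the reduction step from [9]. The new part is the consistent estimate. It is motivated by the geometry of feedback invariants [17], [18]. It also resembles the use of approximately commuting matrices to reveal block structure [19].

Section II states the problem, the algorithm, and the main result, which is proved in Section III. Section IV gives guarantees under weaker information and a lower bound. Section V works through a loop with no excitation.

## II. Problem and Results

Subsection II-A fixes notation, and Subsection II-B describes the loop and its Fisher information. The algorithm and the main result appear in Subsection II-C.

### A. Notation and Terminology

The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We write $\langle V,V'\rangle=\operatorname{Tr}(V^*V')$, and $J^\dagger$ denotes a pseudoinverse.

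Transfer matrices are power series $F(w)=\sum_{k\ge0}F_kw^k$ in the unit delay $w$. A stable $F$ has norm $\|F\|_\infty=\max_{|w|\le1}\|F(w)\|$. Its Hankel operator $\Gamma_F=[F_{i+j-1}]_{i,j\ge1}$ satisfies $\|\Gamma_F\|\le\|F\|_\infty$.

A signal of length $T$ is a matrix with one column per time step. Let $S$ be the $T\times T$ matrix with ones on its superdiagonal, so that $ZS$ is $Z$ delayed by one step. Filtering is written
$$F*Z=\sum_kF_kZS^k .$$
Then $(FG)*Z=F*(G*Z)$ and $\|F*Z\|_F\le\|F\|_\infty\|Z\|_F$.

A triple $\vartheta=(A',B',C')$ with $n$ states defines $H_\vartheta(w)=wC'(I-wA')^{-1}B'$. Triples carry the Euclidean norm, and $dH_\vartheta[\delta]$ is the derivative in the direction $\delta$.

Let $\mathcal O$ hold $n$ leading left singular vectors of $\Gamma_F$, and let $\mathcal O^\uparrow$ be $\mathcal O$ without its first block row. The triple $\operatorname{Red}(F)$ consists of $\mathcal O^\top\mathcal O^\uparrow$, the first block column of $\mathcal O^\top\Gamma_F$, and the first block row of $\mathcal O$. This is balanced truncation, written in output-normal coordinates. Running times count arithmetic operations and standard matrix factorizations.

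### B. Problem Setup

The plant starts at rest and has the innovation form
$$x_{t+1}=Ax_t+Bu_t+Ke_t,\qquad y_t=Cx_t+e_t,\qquad x_1=0 .$$
Here $x_t\in\mathbb R^n$, $y_t\in\mathbb R^{n_y}$, and the $e_t$ are independent $\mathcal N(0,\Psi)$ with $\Psi$ unknown. Put $z_t=[u_t^\top\ y_t^\top]^\top\in\mathbb R^{n_z}$, $m=n_z+n_y$, and $d=nm$.

The input $u_t$ may be any function of $y_1,\dots,y_t$, of earlier inputs, and of randomness independent of the plant noise. Thus the controller may be deterministic, nonlinear, or adaptive. The matrix $A$ need not be stable.

With $\tilde A=A-KC$ and $\tilde B=[B\ \ K]$, the Kalman predictor is
$$H(w)=w\,\Omega(w)\tilde B,\qquad \Omega(w)=C(I-w\tilde A)^{-1}.$$
If $H=[H_u\ H_y]$, the plant is $(I-H_y)^{-1}H_u$. An $\mathcal H_\infty$ bound for $H$ therefore bounds the error in stable factors of the plant, as is needed for robust stabilization.

We assume that $(\tilde A,\tilde B,C)$ is minimal, and write $\sigma>0$ for the $n$th singular value of $\Gamma_H$. We also assume known constants $L\ge1$ and $0<\rho<1$ with
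$$\|H(w)\|\le L\ \text{ for }|w|\le1/\rho,\qquad L^{-2}I\preceq\Psi\preceq L^2I .$$
The first condition is the one used in [9]. It implies that $\|H_k\|\le L\rho^k$ and that $\tilde A$ has spectral radius at most $\rho$.

Let $Z=T^{-1/2}[z_1\cdots z_T]$, and define $Y$ and $E$ in the same way from $y_t$ and $e_t$. Then $Y=H*Z+E$. Set $\bar z=1+\max_{t\le T}\|z_t\|$.

The *tangent space* $\mathcal T$ is the range of $dH_\vartheta$ at the true triple. It consists of the functions
$$\Delta=wC_1(I-w\tilde A)^{-1}\tilde B+w\Omega B_1+w^2\Omega A_1(I-w\tilde A)^{-1}\tilde B \tag{1}$$
with real $A_1,B_1,C_1$. The conditional Fisher information in the direction $\Delta$ is $T\|\Psi^{-1/2}\Delta*Z\|_F^2$. Define
$$\kappa=\sup_{0\ne\Delta\in\mathcal T}\frac{\|\Delta\|_\infty}{\|\Psi^{-1/2}\Delta*Z\|_F}. \tag{2}$$
Thus $\kappa/\sqrt T$ is the largest Cramér–Rao standard deviation of the frequency response, and $T/\kappa^2$ is the information in the worst direction. This quantity is independent of coordinates, and $\kappa\ge1/(L\bar z)$.

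Our benchmark is the error of an oracle that knows $\Psi$ and the affine space $H+\mathcal T$, and performs linear regression on that space:
$$\Delta^\star=\operatorname*{argmin}_{\Delta\in\mathcal T}\|\Psi^{-1/2}(E-\Delta*Z)\|_F .$$

### C. The Algorithm and its Error

For $T\ge2$ and $0<\theta<1$, set
$$\tau=1+\frac{1-\rho}{4n},\quad p=\Big\lceil\frac{\log T}{\log\tau}\Big\rceil,\quad h=1+\frac{L}{(1-\rho)^2},\quad \eta=3h\bar zm\sqrt{\frac{p\log(3mT\bar z^2/\theta)}{T}} .$$

**Algorithm 1.**

1. Fit the VARX model $\hat G=\sum_{k=1}^p\hat G_kw^k$ by minimizing $\|Y-G*Z\|_F^2+T^{-1}\sum_k\|G_k\|_F^2$. Put $\hat Y=\hat G*Z$ and $\hat\Psi=(Y-\hat Y)(Y-\hat Y)^\top$.

2. Append $n_z$ columns to the data, and define a penalty on complex matrices $X,U$:
$$\hat D=\begin{bmatrix}Z&I\\ \hat Y&0\end{bmatrix},\qquad \bar S=\begin{bmatrix}S&0\\0&0\end{bmatrix},$$
$$\operatorname{pen}(X,U)=\frac{\|\bar SX-X\bar S-U\hat D\|_F^2+\|\hat DX\|_F^2}{\eta}+\eta\big(\|X\|_F^2+\|U\|_F^2\big).$$
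For $|\zeta|=\tau$ and $V\in\mathbb C^{m\times m}$, consider the linear least-squares problem
$$\min_{X,\,U,\ g\in\mathbb C}\ \|V-gI-\hat D(\zeta I-\bar S)^{-1}U\|_F^2+\operatorname{pen}(X,U). \tag{3}$$
Let $\mathcal P_\zeta(V)$ be the fitted value $gI+\hat D(\zeta I-\bar S)^{-1}U$.

3. At each of the $p$ points with $\zeta^p=\tau^p$, form the Hermitian matrix $\Xi_\zeta$ given by
$$\Xi_\zeta v=\sum_{j=1}^m\mathcal P_\zeta(vf_j^*)f_j,$$
where $(f_j)$ is an orthonormal basis of $\mathbb C^m$. Write the span of its $n_z$ leading eigenvectors as the range of $\begin{bmatrix}I\\ \hat H_\zeta\end{bmatrix}$.

4. Interpolate the values $\hat H_\zeta$ by a polynomial of degree less than $p$. Drop the constant term and take real parts of the coefficients. Call the result $H^I$.

5. Starting from $F=H^I$, do the following twice. Set $\vartheta=\operatorname{Red}(F)$ and $J_\vartheta\delta=\hat\Psi^{-1/2}dH_\vartheta[\delta]*Z$. Replace $F$ by $H_{\vartheta^+}$, where
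$$\vartheta^+=\vartheta+J_\vartheta^\dagger\hat\Psi^{-1/2}(\hat Y-H_\vartheta*Z).$$

6. Return $\hat H=F$. Read the plant from $\vartheta^+=(\hat A-\hat K\hat C,\,[\hat B\ \hat K],\,\hat C)$.

If a step is undefined, the output is arbitrary. The running time is polynomial in $T,n,m,p$.

The equations $\bar SX-X\bar S=U\hat D$ and $\hat DX=0$ describe an infinitesimal change of basis and output injection that leave the pair $(\hat D,\bar S)$ unchanged. We call such $(X,U)$ a *symmetry* of the data. These equations are linear and do not involve the plant. The appended columns record the fact that $H(0)=0$.

Collect the system constants in
$$\beta=2+n+n_z+L+\frac1{1-\rho}+\bar z+\log\frac T\theta .$$

**Theorem 1.** *There is an absolute constant $c$ such that, for every causal controller, the following holds with probability at least $1-\theta$. If*
$$T\ge T_0:=(\beta+\kappa+1/\sigma)^c,$$
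*then Algorithm 1 returns a stable predictor with $n$ states, and*
$$\|\hat H-H-\Delta^\star\|_\infty\le\frac{T_0}{T},\qquad \|\hat H-H\|_\infty\le3\kappa\sqrt{\frac{d\log T+\log(3/\theta)}{T}} .$$

The algorithm uses neither $\kappa$ nor $\sigma$. Consider a stable linear loop as in [9], with the excitation allowed to vanish, and suppose that the limiting Fisher information is nonsingular. Then $\kappa$ and $\bar z/\sqrt{\log T}$ are bounded in probability. By the martingale central limit theorem, $\sqrt T\Delta^\star$ is asymptotically normal with the inverse Fisher information as its covariance. Taking $\theta=1/T$ shows that $\hat H$ attains the Cramér–Rao bound with the exact constant.

## III. Proof of Theorem 1

Subsection III-A shows that the autoregression removes most of the noise from $Y$, although $\hat G$ may be far from $H$. Subsection III-B proves two dual facts about symmetries. They are combined in Subsection III-C to bound the error of $H^I$. Subsections III-D and III-E treat the reduction and the refinement.

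We may assume $\kappa<\infty$. The notation $a\lesssim b$ means $a\le\beta^{c'}b$ for an absolute constant $c'$. The definitions give
$$1+\sum_kk\|H_k\|\le h,\qquad \rho\tau^2\le1,\qquad \tau^{-p}\le1/T,\qquad T^{-1/2}\le\eta\lesssim T^{-1/2},\qquad 1\lesssim\kappa .$$

### A. Autoregression Error

We use the self-normalized bound [20, Theorem 1]. Let $\xi_t$ be conditionally $\nu$-sub-Gaussian scalar martingale differences, let $\phi_t$ be predictable vectors, and put $\Sigma=I+\sum_t\phi_t\phi_t^\top$. With probability at least $1-\theta$,
$$\Big\|\Sigma^{-1/2}\sum_t\xi_t\phi_t\Big\|^2\le\nu^2\big(\log\det\Sigma+2\log(1/\theta)\big). \tag{4}$$

**Lemma 1.** *With probability at least $1-2\theta/3$,*
$$\|\hat Y-H*Z\|_F\le\eta,\qquad \sum_k\|\hat G_k\|_F^2\lesssim1,\qquad \|\hat\Psi-\Psi\|\lesssim\eta .$$

*Proof.* Let $\phi_t$ stack $z_{t-1},\dots,z_{t-p}$, with $z_t=0$ for $t\le0$. Identify $\hat G$ with its block row of coefficients, and put $G^\star=[H_1\cdots H_p]$. Then $y_t=G^\star\phi_t+b_t+e_t$ with $\|b_t\|\le h\bar z/T$. The normal equations give
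$$(\hat G-G^\star)\Sigma^{1/2}=\Big(\sum_te_t\phi_t^\top+\sum_tb_t\phi_t^\top-G^\star\Big)\Sigma^{-1/2}.$$

Apply (4) to each output with failure probability $\theta/(3n_y)$, using $\log\det\Sigma\le pn_z\log(1+T\bar z^2)$. The three terms on the right have Frobenius norms at most
$$Lm\sqrt{p\log(3mT\bar z^2/\theta)},\qquad h\bar z,\qquad h\sqrt{n_y}.$$
Since $\sqrt T\|\hat Y-H*Z\|_F\le\|(\hat G-G^\star)\Sigma^{1/2}\|_F+h\bar z$, the first claim follows. The second follows from $\Sigma\succeq I$.

Gaussian covariance concentration [21] gives $\|EE^\top-\Psi\|\lesssim T^{-1/2}$ with probability at least $1-\theta/3$. Also, $Y-\hat Y$ is within $\eta$ of $E$, and $\|Y-\hat Y\|_F\le\|Y\|_F\le\bar z$. This proves the last claim. ∎

We work on this event from now on. The argument is deterministic until its final step.

### B. Symmetries of the Data

In this subsection $*$ is formed with $\bar S$, and $\bar Z=[Z\ \ I]$. Filtering $\bar Z$ by $F$ gives the filtered version of $Z$, followed by the block $F_0$. Define
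$$M=[-H\ \ I],\qquad N=\begin{bmatrix}I\\H\end{bmatrix},\qquad D=N*\bar Z,\qquad \Pi=\sum_{j\ge0}\tilde A^j\tilde B\bar Z\bar S^j .$$
Then $M*D=0$, $\|\hat D-D\|_F\le\eta$, and
$$\Pi=\tilde A\Pi\bar S+\tilde B\bar Z,\qquad H*\bar Z=C\Pi\bar S. \tag{5}$$
Fix $\zeta$ with $|\zeta|=\tau$. Note that $\|(\zeta I-\bar S)^{-1}\|\le1/(\tau-1)\lesssim1$.

Let $\mathcal T^+$ be the complex span of $\mathcal T$ and the constant matrices. For every constant matrix $Q$ of the appropriate size,
$$QN,\qquad w\Omega QN,\qquad \Omega QN,\qquad MQN\quad\text{belong to }\mathcal T^+ . \tag{6}$$
The first two cases follow from (1). The others follow from these, since $\Omega=C+w\Omega\tilde A$ and $M=[0\ \ I]-w\Omega[\tilde B\ \ 0]$.

**Lemma 2.** *Every $\Delta\in\mathcal T^+$ satisfies*
$$\|\Delta(\zeta)\|\le4\|\Delta\|_\infty,\qquad \|\Delta(\zeta)\|_F\lesssim\kappa\|\Delta*\bar Z\|_F .$$

*Proof.* Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\tilde A$, and put
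$$\Theta(w)=\prod_i\frac{w-\bar\lambda_i}{1-\lambda_iw}.$$
By (1), $\Delta\prod_i(1-\lambda_iw)^2$ is a polynomial of degree at most $2n$. Thus $\Delta/\Theta^2$ is analytic on $|w|\ge1$, including infinity, and $|\Theta|=1$ on the unit circle. The maximum principle gives $\|\Delta(\zeta)\|\le|\Theta(\zeta)|^2\|\Delta\|_\infty$. Each factor of $\Theta(\zeta)$ has modulus at most $(\tau-\rho)/(1-\rho\tau)\le1+2/(3n)$. Hence $|\Theta(\zeta)|^2\le e^{4/3}<4$.

Next apply (2) to the coefficientwise real and imaginary parts of $\Delta-\Delta_0$. The last block of $\Delta*\bar Z$ is $\Delta_0$, so
$$\|\Delta-\Delta_0\|_\infty\le2\kappa L(1+\bar z)\|\Delta*\bar Z\|_F,\qquad \|\Delta_0\|\le\|\Delta*\bar Z\|_F .$$
The second claim follows. ∎

The range of $N(\zeta)$, which equals the kernel of $M(\zeta)$, is the graph of $H(\zeta)$. The next lemma says that every approximate symmetry nearly preserves this graph. Otherwise it would produce a tangent direction that the data cannot see.

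**Lemma 3.** *For all $X$ and $U$,*
$$\|M(\zeta)\hat D(\zeta I-\bar S)^{-1}UN(\zeta)\|_F\lesssim\kappa\sqrt{\eta\operatorname{pen}(X,U)} .$$

*Proof.* Put $s=\sqrt{\eta\operatorname{pen}(X,U)}$, so that $\eta\|X\|_F\le s$ and $\eta\|U\|_F\le s$. The residuals on the noise-free data,
$$R_1=\bar SX-X\bar S-UD,\qquad R_2=DX,$$
therefore have Frobenius norms at most $2s$. Replacing $\hat D$ by $D$ changes the left side of the claim by $\lesssim s$.

By (5),
$$M(\zeta)D=\Omega(\zeta)\big[(I-\zeta\tilde A)\Pi\bar S-\zeta\tilde B\bar Z\big]=-\Omega(\zeta)\Pi(\zeta I-\bar S).$$
It is thus enough to bound $\Delta(\zeta)$, where $\Delta=\Omega\,\Pi U\,N$. This function lies in $\mathcal T^+$ by (6).

Using (5) again,
$$\Pi(\bar SX-X\bar S)=(I-w\tilde A)*(\Pi\bar SX)-(w\tilde B)*(\bar ZX).$$
Filtering the right side by $\Omega$ gives $C\Pi\bar SX-H*(\bar ZX)$, which equals $M*R_2$. Hence
$$\Delta*\bar Z=\Omega*(\Pi UD)=M*R_2-\sum_{i,j\ge0}H_{i+j+1}\bar Z\bar S^jR_1\bar S^i .$$
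The right side has norm at most $2h(1+\|\bar Z\|)s$. Lemma 2 completes the proof. ∎

Conversely, the same information bound produces many symmetries, by duality.

**Lemma 4.** *For every $\Phi\in\mathbb C^{n_z\times n_y}$ there are $X,U$ with $\|X\|_F+\|U\|_F\lesssim\kappa\|\Phi\|_F$ such that*
$$\bar SX-X\bar S=UD,\qquad DX=0,\qquad D(\zeta I-\bar S)^{-1}U=N(\zeta)\Phi M(\zeta).$$

*Proof.* By Lemma 2, the map $\Delta*\bar Z\mapsto\operatorname{Tr}(\Delta(\zeta)\Phi)$ is a well-defined linear functional of norm $\lesssim\kappa\|\Phi\|_F$. So there is a matrix $r$ with $\|r\|_F\lesssim\kappa\|\Phi\|_F$ and
$$\operatorname{Tr}\big((\Delta*\bar Z)r\big)=\operatorname{Tr}\big(\Delta(\zeta)\Phi\big)\quad\text{for all }\Delta\in\mathcal T^+. \tag{7}$$
Define
$$U_0=\sum_{k\ge0}\bar S^krM_k,\qquad X_0=\sum_{i,j\ge0}\bar S^irM_{i+j+1}D\bar S^j,$$
and set $U=(\zeta I-\bar S)U_0$ and $X=(\zeta I-\bar S)X_0$. The norm bound follows from $\sum_kk\|H_k\|\le h$.

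Telescoping gives
$$\bar SX_0-X_0\bar S=U_0D-r(M*D)=U_0D .$$
Multiplying on the left by $\zeta I-\bar S$ proves the first identity.

For the second, write $X_0=-\Lambda\Pi$ with $\Lambda=\sum_i\bar S^irC\tilde A^i$. For any constant $Q$, the function $\Delta=(\zeta-w)\Omega QN$ lies in $\mathcal T^+$ by (6), and it vanishes at $\zeta$. By (7),
$$\operatorname{Tr}\big(QD(\zeta I-\bar S)\Lambda\big)=\operatorname{Tr}\big((\Delta*\bar Z)r\big)=0 .$$
Thus $D(\zeta I-\bar S)\Lambda=0$, and so $DX=0$.

Finally, for any constant $Q$, (6) and (7) give
$$\operatorname{Tr}(QDU_0)=\operatorname{Tr}\big(((MQN)*\bar Z)r\big)=\operatorname{Tr}\big(QN(\zeta)\Phi M(\zeta)\big).$$
This proves the third identity. ∎

### C. Frequency Response Error

Lemmas 3 and 4 determine $\mathcal P_\zeta$ only on two off-diagonal blocks of matrices. Step 3 of the algorithm extracts the graph from this partial information.

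**Lemma 5.** *There is an absolute constant $c_1$ such that*
$$\|H^I-H\|_\infty\le\beta^{c_1}\kappa T^{-1/4}$$
*whenever the right side is at most one.*

*Proof.* The map $\mathcal P=\mathcal P_\zeta$ is the fitted-value operator of a quadratically penalized regression. It is therefore self-adjoint, with $0\preceq\mathcal P\preceq\mathrm{id}$. The minimum in (3) is $\langle V,V-\mathcal PV\rangle$, and at the minimizer
$$\langle V,\mathcal PV\rangle=\|\mathcal PV\|_F^2+\operatorname{pen}(X,U). \tag{8}$$
Since $g$ is not penalized, $\mathcal PI=I$. It follows that
$$\langle V,\mathcal PV\rangle\ge|\operatorname{Tr}V|^2/m. \tag{9}$$

Let $\mathcal G$ be the graph of $H(\zeta)$, let $P$ be the orthogonal projector onto it, and put $P^\perp=I-P$. We claim that there is $\alpha\lesssim\kappa\sqrt\eta$ with
$$\begin{aligned}\langle V,V-\mathcal PV\rangle&\le\alpha^2\|V\|_F^2&&\text{if }V=PVP^\perp,\\ \langle V,\mathcal PV\rangle&\le\alpha^2\|V\|_F^2&&\text{if }V=P^\perp VP.\end{aligned} \tag{10}$$

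The singular values of $M(\zeta)$ and $N(\zeta)$ lie in $[1,h]$. In the first case we can thus write $V=N(\zeta)\Phi M(\zeta)$ with $\|\Phi\|_F\le\|V\|_F$. Insert $g=0$ and the pair from Lemma 4 into (3). Since $\|\hat D-D\|_F\le\eta$, the cost is $\lesssim\eta\kappa^2\|V\|_F^2$.

In the second case, $M(\zeta)N(\zeta)=0$, Lemma 3, and (8) give
$$\langle V,\mathcal PV\rangle\le\|V\|_F\|M(\zeta)(\mathcal PV)N(\zeta)\|_F\lesssim\kappa\|V\|_F\sqrt{\eta\langle V,\mathcal PV\rangle}.$$
This proves (10). Because $0\preceq\mathcal P\preceq\mathrm{id}$, we also have $\|V-\mathcal PV\|_F\le\alpha\|V\|_F$ in the first case and $\|\mathcal PV\|_F\le\alpha\|V\|_F$ in the second.

The matrix $\Xi=\Xi_\zeta$ does not depend on the basis $(f_j)$. Take unit vectors $v\in\mathcal G$ and $v'\in\mathcal G^\perp$. Choose $n_z$ basis vectors in $\mathcal G$, one of which is $v$, and $n_y$ in $\mathcal G^\perp$. Then (9) and (10) give
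$$v^*\Xi v\ge n_y(1-\alpha^2)+\frac1m,\qquad v'^*\Xi v'\le n_y+n_z\alpha^2 .$$

Next consider $v'^*\Xi v=\sum_j\langle v'f_j^*,\mathcal P(vf_j^*)\rangle$. If $f_j\in\mathcal G$, then $\|\mathcal P(v'f_j^*)\|_F\le\alpha$. If $f_j\in\mathcal G^\perp$, then $\mathcal P(vf_j^*)$ is within $\alpha$ of $vf_j^*$, which is orthogonal to $v'f_j^*$. Hence $|v'^*\Xi v|\le m\alpha$.

For $c_1$ large, the hypothesis implies $\alpha\le1/(8hm^2)$. The two diagonal blocks of $\Xi$ then have spectra separated by at least $3/(4m)$, and the off-diagonal part has norm at most $m\alpha$. By the Davis–Kahan theorem [22], the projector onto the leading $n_z$ eigenvectors is within $2m^2\alpha$ of $P$. Any vector $(x,y)$ in their span therefore satisfies
$$\|y-H(\zeta)x\|\le2hm^2\alpha\big(h\|x\|+\|y-H(\zeta)x\|\big).$$
So the span is a graph, and $\|\hat H_\zeta-H(\zeta)\|\le4h^2m^2\alpha$.

The interpolant of the exact values $H(\zeta)$ has coefficients $\sum_{l\ge0}H_{k+lp}\tau^{lp}$. Discrete Fourier inversion now gives
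$$\sum_k\|H^I_k-H_k\|\le\frac{4h^2m^2\alpha}{\tau-1}+2L\sum_{k\ge p}(\rho\tau)^k\lesssim\kappa T^{-1/4}. \qquad ∎$$

### D. Model Reduction Error

The next lemma records standard local properties of realizations, with polynomial constants. Here $\lesssim$ hides powers of $\beta+1/\sigma$.

**Lemma 6.** *Let $\vartheta^\star$ be an output-normal realization of $H$.*

*(a) On a ball about $\vartheta^\star$ of radius $\gtrsim1$, $H_\vartheta$ is stable, and its first two derivatives have $\mathcal H_\infty$ norm $\lesssim1$.*

*(b) The derivative $dH_\vartheta$ has rank at most $d$ on this ball, and rank $d$ at $\vartheta^\star$. Every direction $\delta$ can be modified by an infinitesimal similarity so that $\|\delta\|\lesssim\|dH_{\vartheta^\star}[\delta]\|_\infty$.*

*(c) If $F$ is stable and $\|F-H\|_\infty\le\epsilon\le1$, then $\vartheta^\star$ can be chosen so that $\|\operatorname{Red}(F)-\vartheta^\star\|\lesssim\epsilon$.*

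*Proof.* In these coordinates $\Gamma_H=\mathcal O\mathcal R$, where the observability matrix $\mathcal O$ is an isometry and the reachability matrix $\mathcal R$ has least singular value $\sigma$. Thus
$$\sigma\|\tilde A^k\|\le\|\mathcal O\tilde A^k\mathcal R\|\le\sum_{j>k}\|H_j\|.$$
It follows that $\sum_k\|\tilde A^k\|\le h/\sigma$. Also $\|\tilde B\|\le L$ and $\|C\|\le1$. A Neumann series proves (a).

The infinitesimal similarities $(\tilde AQ-Q\tilde A,-Q\tilde B,CQ)$ lie in the kernel of the derivative. They span $n^2$ dimensions at every observable triple. Such triples are dense, so the rank never exceeds $d$.

Let $\delta=(A_1,B_1,C_1)$ and $\Delta=dH_{\vartheta^\star}[\delta]$. The induced derivatives of $\mathcal O$ and $\mathcal R$ satisfy $\Gamma_\Delta=\mathcal O_1\mathcal R+\mathcal O\mathcal R_1$. A similarity changes $\mathcal O_1$ by $\mathcal OQ$, so we may arrange that $\mathcal O^\top\mathcal O_1=0$. Then
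$$\mathcal R_1=\mathcal O^\top\Gamma_\Delta,\qquad \mathcal O_1=(I-\mathcal O\mathcal O^\top)\Gamma_\Delta\mathcal R^\dagger,\qquad A_1=\mathcal O^\top\mathcal O_1^\uparrow .$$
The last equation comes from differentiating $\mathcal O\tilde A=\mathcal O^\uparrow$. The matrices $B_1$ and $C_1$ are the first blocks of $\mathcal R_1$ and $\mathcal O_1$. Hence $\|\delta\|\lesssim\|\Delta\|_\infty$. In particular, the kernel contains only similarities. This proves (b).

For (c), let $\hat{\mathcal O}$ hold the leading left singular vectors of $\Gamma_F$. Since $\Gamma_H$ has rank $n$, we have $\|(I-\hat{\mathcal O}\hat{\mathcal O}^\top)\Gamma_H\|\le2\epsilon$. The sines of the angles between the ranges of $\hat{\mathcal O}$ and $\mathcal O$ are thus at most $2\epsilon/\sigma$. After an orthogonal change of state coordinates, $\|\hat{\mathcal O}-\mathcal O\|\le3\epsilon/\sigma$. The formulas defining $\operatorname{Red}$ return $\vartheta^\star$ when applied to $(\mathcal O,\Gamma_H)$, and (c) follows. ∎

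### E. Refinement Error

In this subsection, $\lesssim$ and $O(\cdot)$ hide powers of $\beta+\kappa+1/\sigma$.

**Lemma 7.** *We have $\|\Delta^\star\|_\infty\lesssim\eta$. Suppose that $\|\vartheta-\vartheta^\star\|\le\epsilon$, where $\eta\le\epsilon\le(\beta+\kappa+1/\sigma)^{-c_2}$ and $c_2$ is a large absolute constant. Then $H_{\vartheta^+}$ is stable, and*
$$\|H_{\vartheta^+}-H-\Delta^\star\|_\infty\lesssim\epsilon^2 .$$

*Proof.* Put $J_\star\delta=\Psi^{-1/2}dH_{\vartheta^\star}[\delta]*Z$. By (2) and Lemma 6(b), $J_\star$ has rank $d$ and $\|J_\star^\dagger\|\lesssim1$. By definition, $\Delta^\star=dH_{\vartheta^\star}[J_\star^\dagger\Psi^{-1/2}E]$.

We first replace $E$ by $\hat E=\hat Y-H*Z$. Their difference is $Y-\hat Y$, and the VARX normal equations read
$$(Y-\hat Y)(ZS^k)^\top=\hat G_k/T,\qquad 1\le k\le p .$$
For $\Delta\in\mathcal T$, Lemma 2 and Cauchy's estimate give $\|\Delta_k\|\le4\tau^{-k}\|\Delta\|_\infty$. Splitting $\Delta$ at lag $p$ and using Lemma 1, we obtain
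$$|\langle\Psi^{-1}\Delta*Z,\,Y-\hat Y\rangle|\lesssim\|\Delta\|_\infty/T .$$
Since $J_\star^\dagger=(J_\star^\top J_\star)^\dagger J_\star^\top$, it follows that
$$\Delta^\star=dH_{\vartheta^\star}[J_\star^\dagger\Psi^{-1/2}\hat E]+O(1/T). \tag{11}$$
The first claim now follows from $\|\hat E\|_F\le\eta$.

Lemmas 1 and 6(a) give $\|J_\vartheta-J_\star\|\lesssim\epsilon$. Hence $J_\vartheta$ has rank exactly $d$, its kernel is that of $dH_\vartheta$, and $\|J_\vartheta^\dagger\|\lesssim1$. For matrices of equal rank, Wedin's inequality [22] states that
$$\|J_\vartheta^\dagger-J_\star^\dagger\|\le2\|J_\vartheta^\dagger\|\|J_\star^\dagger\|\|J_\vartheta-J_\star\| .$$
Taylor's theorem gives $H-H_\vartheta=dH_\vartheta[\vartheta^\star-\vartheta]+O(\epsilon^2)$. Therefore
$$\vartheta^+-\vartheta=J_\vartheta^\dagger J_\vartheta(\vartheta^\star-\vartheta)+J_\star^\dagger\Psi^{-1/2}\hat E+O(\epsilon^2).$$

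This step has norm $\lesssim\epsilon$, so $\vartheta^+$ stays in the ball of Lemma 6. Equality of the kernels gives $dH_\vartheta J_\vartheta^\dagger J_\vartheta=dH_\vartheta$. A second Taylor expansion yields
$$H_{\vartheta^+}=H+dH_{\vartheta^\star}[J_\star^\dagger\Psi^{-1/2}\hat E]+O(\epsilon^2).$$
The lemma follows from (11) and $1/T\le\epsilon^2$. ∎

We can now prove Theorem 1. Take $c$ large enough that $T\ge T_0$ implies every smallness condition above. By Lemmas 5 and 6(c), the first pass of Step 5 starts within $O(T^{-1/4})$ of a realization of $H$. By Lemma 7, it ends with $\|F-H\|_\infty\lesssim T^{-1/2}$. Applying Lemmas 6(c) and 7 to the second pass gives $\|\hat H-H-\Delta^\star\|_\infty\lesssim1/T$. This is the first assertion.

For the second, fix a basis of $\mathcal T$ that is orthonormal for $\|\Delta\|_2^2=\sum_k\|\Delta_k\|_F^2$. In this basis, let $\mathcal I$ be the matrix of the quadratic form $T\|\Psi^{-1/2}\Delta*Z\|_F^2$. Let $s$ be the vector of the linear form $T\langle\Psi^{-1/2}\Delta*Z,\Psi^{-1/2}E\rangle$. Then
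$$\frac{T}{n_y\kappa^2}I\preceq\mathcal I\preceq T^2L^2\bar z^2I .$$
For $T\ge T_0$, this gives $\mathcal I\succeq I$ and $I+\mathcal I\preceq T^3I$.

Apply (4) to the independent scalar entries of $\Psi^{-1/2}e_t$, taken in sequence, with failure probability $\theta/3$. We obtain
$$\frac{T\|\Delta^\star\|_\infty^2}{\kappa^2}\le s^\top\mathcal I^{-1}s\le2s^\top(I+\mathcal I)^{-1}s\le6\big(d\log T+\log(3/\theta)\big).$$
For $c$ large, the $O(1/T)$ remainder is at most $\kappa/(2\sqrt T)$. Since $\sqrt6+1/2<3$, the proof is complete. ∎

## IV. Discussion

Theorem 1 requires $T$ to exceed a power of $\kappa$ and $1/\sigma$. We now give two results that require less, followed by a lower bound.

**Theorem 2.** *Run Steps 1–4 of Algorithm 1 with any upper bound on the order in place of $n$, and define $\beta$ with the same bound. With probability at least $1-\theta$,*
$$\|H^I-H\|_\infty\le\beta^{c_1}\kappa T^{-1/4}$$
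*whenever the right side is at most one.*

*Proof.* These steps use the order only through $\tau$, and Lemma 2 remains true for smaller $\tau>1$. The result follows from Lemmas 1–5, none of which involves $\sigma$. ∎

Thus neither the exact order nor a Hankel singular value gap is needed for consistency. For signals of polylogarithmic size, it is enough that the information $T/\kappa^2$ outgrow $\sqrt T$ by a polylogarithmic factor. With one output, the factor $\sqrt T$ can be removed when $\sigma$ is fixed.

**Theorem 3.** *Let $n_y=1$. There are an absolute constant $c_3$ and a polynomial-time estimator $\hat H$ of order at most $n$ with the following property. With probability at least $1-\theta$, $\hat H$ is stable and*
$$\|\hat H-H\|_\infty\le(\beta+1/\sigma)^{c_3}\frac{\kappa}{\sqrt T}$$
*whenever the right side is at most one.*

*Proof.* Here $\lesssim$ hides powers of $\beta+1/\sigma$ only. Write $H=b/a$, where $a=\det(I-w\tilde A)$. Let $Z(w)$ and $\hat Y(w)$ be the polynomials whose coefficients are the columns of $Z$ and $\hat Y$. The coefficients of $H(w)Z(w)$ after time $T$ have total norm at most $h\bar z/\sqrt T$. So, by Lemma 1, $\|\hat Y-HZ\|_2\le2\eta$ on the unit circle.

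Split the circle into $\lceil2\pi n/(1-\rho)\rceil$ equal arcs $I_j$, and choose $w_j\in I_j$. The angular derivative of $\log|a|$ is at most $n/(1-\rho)$ in magnitude. Hence $|a|$ varies by a factor of at most $e$ on each arc.

Consider real polynomial pairs $v=(a',b')$ of degree at most $n$, with $a'$ scalar, $b'$ a row, and $b'(0)=0$. Define the quadratic forms
$$q_j(v)=\int_{I_j}|a'\hat Y-b'Z|^2\,\frac{|dw|}{2\pi}-36\eta^2|a'(w_j)|^2 .$$
The estimator finds the second-moment matrix of a random $v$ such that
$$\mathbb E_v\,a'(0)^2=1,\qquad \mathbb E_v\,q_j(v)\le0\ \text{ for all }j .$$
It returns $\hat H=\hat b/\hat a$, where $\hat v=(\hat a,\hat b)=\mathbb E_v[a'(0)v]$.

This is a semidefinite feasibility problem. The true pair $(a,b)$ has norm $\lesssim2^n$ and satisfies every inequality with slack at least $\eta^2(1-\rho)^{2n}$. The logarithms of these bounds are polynomial, so the ellipsoid method finds a feasible matrix in polynomial time.

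Put $\Delta_v=(b'-a'H)/a$. We claim that
$$\Delta_v\in\mathcal T,\qquad \|a'/a-a'(0)\|_\infty\lesssim\|\Delta_v\|_\infty. \tag{12}$$
Subtracting $a'(0)(a,b)$ from $v$, we may assume that $a'(0)=0$. The observer canonical form of $(b+tb')/(a+ta')$ is a smooth family of triples, which at $t=0$ is similar to $\vartheta^\star$. So there is a direction $\delta=(A_1,B_1,C_1)$ along which $H$ has derivative $\Delta_v$ and $a$ has derivative $a'$. Similarities change neither derivative. By Lemma 6(b), we may therefore take $\|\delta\|\lesssim\|\Delta_v\|_\infty$. Jacobi's formula, $a'/a=-w\operatorname{Tr}((I-w\tilde A)^{-1}A_1)$, proves (12).

Now
$$\Delta_vZ=\frac{b'Z-a'\hat Y}{a}+\frac{a'}{a}(\hat Y-HZ).$$
Divide the $j$th constraint by $|a(w_j)|^2$ and sum over $j$. This gives $\mathbb E_v\|\Delta_vZ\|_2^2\lesssim\eta^2\,\mathbb E_v\|a'/a\|_\infty^2$. Also $\|\Delta_v*Z\|_F\le\|\Delta_vZ\|_2$. By (2) and (12), the finite number $x=\mathbb E_v\|\Delta_v\|_\infty^2$ satisfies
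$$x\lesssim\kappa^2\eta^2(1+x).$$

For $c_3$ large, the hypothesis lets us absorb the last term, so $x\lesssim\kappa^2\eta^2$. The Cauchy–Schwarz inequality gives $\|\Delta_{\hat v}\|_\infty\le\sqrt x$. Since $\hat a(0)=1$, (12) gives $\|\hat a/a-1\|_\infty\le1/2$. Thus $\hat a$ has no zero in the closed unit disc, and $\hat H-H=\Delta_{\hat v}\,a/\hat a$ has the stated norm. ∎

For ARX models, least squares is known to be consistent once the information outgrows a logarithm [23]. The corresponding result for extended least squares requires a positive-real noise model [24]. Theorem 3 needs polylogarithmic information and no such condition. Its relaxation is similar in spirit to the convex relaxation for model reduction in [25].

A standard two-point argument shows that the dependence on Fisher information is necessary. Let $\bar\kappa$ be defined as in (2), with the denominator replaced by its root mean square under the true plant. Assume that $\bar r^2=\mathbb E\|Z\|_F^2$ is finite.

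**Theorem 4.** *There is a number $\gamma$, polynomial in $n,n_z,L,(1-\rho)^{-1},\sigma^{-1},\bar r$, and a plant with $n$ states and stable predictor $H'$, with the following property. Under the given controller, for at least one of the plants $H$ and $H'$, any estimator has $\mathcal H_\infty$ error at least*
$$\frac18\min\Big\{\frac{\bar\kappa}{\sqrt T},\ \frac1{\gamma T^{1/4}}\Big\}$$
*with probability at least $1/4$.*

*Proof.* Choose $\Delta=dH_{\vartheta^\star}[\delta]$ attaining $\bar\kappa$, with $\|\Delta\|_\infty=1$ and $\delta$ as in Lemma 6(b). Let $\epsilon$ be half of the minimum in the statement, and put $H'=H_{\vartheta^\star+\epsilon\delta}$.

The constants in the proof of Lemma 6 do not depend on the data or on $T$. For a polynomial $\gamma$, Taylor's theorem therefore gives
$$\|H'-H-\epsilon\Delta\|_\infty\le\min\Big\{\frac\epsilon2,\ \frac1{2L\bar r\sqrt T}\Big\}.$$
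In particular, $\|H'-H\|_\infty\ge\epsilon/2$. The controller cancels from the likelihood ratio, so the Kullback–Leibler divergence between the two laws is
$$\frac T2\,\mathbb E\|\Psi^{-1/2}(H'-H)*Z\|_F^2\le\frac T2\Big(\frac\epsilon{\bar\kappa}+\frac1{2\sqrt T}\Big)^2\le\frac12 .$$
By Pinsker's inequality, every test between the plants errs with probability at least $1/4$ under one of them. An estimate with error below $\epsilon/4$ identifies the correct plant, and the claim follows. ∎

**Remark 1.** Apart from the other system constants, Theorem 2 needs about $\kappa^4$ samples, while Theorem 3 needs about $\kappa^2$. We do not know whether $\kappa^2$ samples suffice in polynomial time for several outputs.

**Remark 2.** The exponents have not been optimized, and problem (3) has order $T^2$ unknowns. The results establish polynomial complexity. They make no claim about practical speed.

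## V. Example

We verify the hypotheses analytically for a family of loops without excitation. For $n\ge2$, let
$$\Theta(w)=w\Big(\frac{w-1/2}{1-w/2}\Big)^{n-1},\qquad y=\Theta u+e,\qquad u=\tfrac12\Theta^2y,\qquad \Psi=1 .$$
The predictor is $H=[\Theta\ \ 0]$. Since $\Theta$ is all-pass of degree $n$, we have $\sigma=1$. We may take $\rho=1-1/(4n)$ and $L=5$. The loop is stable, with $y=(1-\Theta^3/2)^{-1}e$.

*Prediction does not determine the plant.* For every stable $F$ with $F(0)=0$, the model $H+F[1\ \ {-\Theta^2/2}]$ makes the same predictions as $H$. Taking $F=-\Theta$ gives a plant of order $3n$ on which the input has no effect. The exact predictor of least $\mathcal H_2$ norm is $[\Theta/5\ \ 2\Theta^3/5]$, which is also far from $H$.

*The coefficient regression is exponentially ill conditioned.* Even with noise-free predictions $\Theta u$, consider regression on $n$ lags of $\Theta u$ and of $z$. Put $a=(1-w/2)^{n-1}$. Then $wa\Theta u=w^2(w-1/2)^{n-1}u$, and lags of $u$ cancel every term except $u_{t-n-1}$. The resulting combination of regressors has variance below one. Its coefficient vector has norm at least $(3/2)^{n-1}/\sqrt n$. The regressor covariance therefore has an eigenvalue at most $n(4/9)^{n-1}$.

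*The Fisher information is well conditioned.* Let $\Delta=[\Delta_u\ \Delta_y]\in\mathcal T$. By (1), both $\Delta_u/w$ and $\Delta_y/w$ are polynomials of degree less than $2n$ divided by $a^2$. Such functions form the space $\mathcal H_2\ominus\Theta^2\mathcal H_2$. Consequently,
$$\|\Delta_y+\tfrac12\Theta^2\Delta_u\|_2^2=\|\Delta_y\|_2^2+\tfrac14\|\Delta_u\|_2^2 .$$
The spectrum of $y$ is at least $4/9$, so the stationary power of $\Delta z$ is at least $\|\Delta\|_2^2/9$. On the circle, the reproducing kernel of this space has diagonal $|(\Theta^2)'|\le6n$. Thus $\|\Delta\|_\infty^2\le6n\|\Delta\|_2^2$, and the limiting value of $\kappa^2$ is at most $54n$.

Each entry of $\mathcal I/T$ is a Gaussian quadratic form in $e_1,\dots,e_T$ whose matrix has norm $O(n/T)$. Its mean differs from its limit by at most a polynomial in $n$ divided by $T$. The Hanson–Wright inequality [21] therefore gives $\kappa^2\le108n$ with probability at least $1-\theta$, once $T$ exceeds a polynomial in $n$ and $\log(1/\theta)$. Gaussian tails give $\bar z=O(\sqrt{\log(T/\theta)})$ with the same confidence. Theorem 1 thus recovers this plant from polynomially many samples.

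## VI. Conclusion

Polynomial-time closed-loop identification does not require an identifiable autoregression. A bound on the Fisher information at the true plant controls the approximate symmetries of the data, and these symmetries reveal the frequency response without a search over models. Hankel reduction and two linear corrections then attain Cramér–Rao accuracy from polynomially many samples, under any causal controller. For one output, polylogarithmic total information already suffices for consistency. The best information threshold for several outputs, and a fast implementation of the symmetry step, remain open.
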